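# An elementary proof of asymptotic normality for estimators of conditional marginal excess moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional marginal excess moment measures how far one risk overshoots a high quantile when a second risk is extreme and a covariate takes a given value. Goegebeur, Guillou, Ho and Qin (2023) proposed a Weissman-type kernel estimator for it and studied its limit law with empirical process methods. We give a short, self-contained proof of asymptotic normality based on monotonicity, Chebyshev's inequality and Lyapunov's central limit theorem. The model is theirs: conditional Pareto-type margins, a first tail index below $1/(2\beta)$ for the moment of order $\beta$, a second order condition on the tail dependence, and Hölder continuity in the covariate. Our conditions on the tuning sequences are weaker. We recover their limit when one of the two sources of estimation error dominates, and when the two intermediate sequences are asymptotically equivalent. In the remaining case their formula is not correct in general, and we give the correct limit together with a counterexample.

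## 1 Introduction

An insurer or a regulator often needs to know how large one loss will be when a related loss is extreme. The marginal expected shortfall answers this question through a conditional mean, and Cai et al. (2015) showed how to estimate it beyond the range of the data. Das and Fasen-Hartmann (2018) considered the marginal mean excess, which retains only the part of the loss above a high level. Random covariates were brought into the marginal expected shortfall by Goegebeur et al. (2021a, b).

Let $(Y^{(1)},Y^{(2)})$ be positive risks observed with a covariate $X\in\mathbb R^d$. Write $F_j(\cdot|x)$ for the distribution function of $Y^{(j)}$ given $X=x$, and $U_j(t|x):=\inf\{y:F_j(y|x)\ge1-1/t\}$. For $\beta>0$, Goegebeur et al. (2023), henceforth GGHQ, introduced the conditional marginal excess moment

$$
\theta_{\beta,p}:=\mathbb E\left[\big(Y^{(1)}-U_1(1/p|x_0)\big)_+^\beta\,\Big|\,Y^{(2)}>U_2(1/p|x_0),\,X=x_0\right].\tag{1}
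$$

They estimate it at an intermediate level $k/n$ and extrapolate to the level $p$ with a local Hill estimator computed at a level $k_1/n$. Their main result, Theorem 2, gives the limit law of this estimator. All our comparisons refer to the version hal-03271590v2 of their paper.

The only proof we know of is the original one. It uses a weighted functional limit theorem from Goegebeur et al. (2021a), a Skorohod construction, and a bound on Gaussian sample paths from Cai et al. (2015). It imports the limit laws of the estimated thresholds and of the Hill estimator from Goegebeur et al. (2021a, b), and it controls the bias with two auxiliary truncation sequences.

In this paper we give a proof that needs none of these ingredients. It rests on two observations. First, the exceedance counts, the Hill statistic and the excess moment are all monotone in their thresholds. One lemma therefore linearizes all of them, from a mean and a variance computed at deterministic thresholds. Second, by homogeneity, a relative error in an argument of the tail dependence function causes at most the same relative error in its value. The resulting bias bound can be integrated without truncation.

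These ideas have precedents. Closest to our approach is Stupfler (2019), who reduced averages of excesses over a high order statistic to independent sums and then applied Lyapunov's theorem. Scheffel et al. (2025) and Daouia et al. (2026) developed further derandomization arguments, and for the Hill estimator the idea goes back at least to Hsing (1991). Passing from pointwise to uniform linearity by monotonicity is Pólya's classical argument, used for rank statistics by Jurečková (1969). Our treatment of quantiles is in the manner of Ghosh (1971). The relative error bound appears, combined with a truncation, in Cai and Musta (2017, proof of Lemma 6.1). Writing moments as integrals of joint tail probabilities, and differentiating these by homogeneity, follows Cai et al. (2015) and GGHQ. Our contribution is to combine these devices into one argument covering kernel weights, two estimated thresholds and two intermediate sequences.

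The proof also shows that the statement of GGHQ needs a correction. Their limit evaluates the Hill error and the intermediate error on the same Gaussian process at the same scale. This is right if one error dominates, or if $k/k_1\to1$. If both errors contribute and $k/k_1\to0$, they are asymptotically independent and the stated limit is false. Theorem 2 below determines the limit under all their hypotheses, along subsequences on which $k/k_1$ converges when this matters.

Sections 2 and 3 state the results for the intermediate and the extreme case. Section 4 contains four lemmas and their proofs, and the main results are proved in Section 5.

## 2 The intermediate case

The covariate has a density $f_X$ with support $S_X$, and $x_0$ is a fixed interior point of $S_X$. We drop the argument $x_0$ from the notation, and write $f:=f_X(x_0)$ and $\gamma:=\gamma_1(x_0)$, with $\gamma_1$ as in $(\mathcal D)$ below.

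Let $(Y_i^{(1)},Y_i^{(2)},X_i)$, $1\le i\le n$, be an i.i.d. sample. For a kernel $K$ and a bandwidth $h=h_n$, put $K_h:=h^{-d}K(\cdot/h)$ and

$$
\hat f:=\frac1n\sum_{i=1}^nK_h(x_0-X_i),\qquad \hat F_j(y):=\frac1{n\hat f}\sum_{i=1}^nK_h(x_0-X_i)\mathbb 1\{Y_i^{(j)}\le y\}.
$$

With $\hat U_j(t):=\inf\{y:\hat F_j(y)\ge1-1/t\}$, the intermediate estimator of GGHQ is

$$
\bar\theta_{\beta,k/n}:=\frac1{k\hat f}\sum_{i=1}^nK_h(x_0-X_i)\big(Y_i^{(1)}-\hat U_1(n/k)\big)_+^\beta\,\mathbb 1\{Y_i^{(2)}>\hat U_2(n/k)\}.
$$

We use their model and keep their labels. Let $\bar F_j:=1-F_j$ and

$$
R_t(y_1,y_2|x):=t\,\mathbb P\big(\bar F_1(Y^{(1)}|x)\le y_1/t,\ \bar F_2(Y^{(2)}|x)\le y_2/t\,\big|\,X=x\big).
$$

**Assumption $(\mathcal D)$.** For $x\in S_X$ and $j=1,2$,

$$
\bar F_j(y|x)=A_j(x)y^{-1/\gamma_j(x)}\Big(1+\frac{\delta_j(y|x)}{\gamma_j(x)}\Big),\qquad \delta_j(y|x)=B_j(x)\exp\Big(\int_1^y\frac{\varepsilon_j(u|x)}u\,du\Big).
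$$

Here $A_j(x),\gamma_j(x)>0$, $B_j(x)\in\mathbb R$, and $\varepsilon_j(\cdot|x)$ is continuous with limit $-\beta_j(x)<0$ at infinity.

**Assumption $(\mathcal S)$.** As $t\to\infty$, $R_t$ converges pointwise to a function $R$. For some $\kappa>\beta\gamma$ and $\tau<0$,

$$
|R_t(y_1,y_2|x)-R(y_1,y_2|x)|=O\big(t^\tau(y_1^\kappa\wedge1)\big),
$$

uniformly in $y_1>0$, $y_2\in[1/2,2]$ and $x$ in a neighbourhood of $x_0$.

**Assumption $(\mathcal H)$.** The functions $f_X,A_j,\gamma_j,B_j$ are Hölder continuous on $S_X$, with positive exponents $\eta_{f_X},\eta_{A_j},\eta_{\gamma_j},\eta_{B_j}$. For some positive $C,\eta_{\varepsilon_j},\eta_R$, some $\kappa>\beta\gamma$, and all $x,z\in S_X$,

$$
\sup_{y\ge1}|\varepsilon_j(y|x)-\varepsilon_j(y|z)|\le C\|x-z\|^{\eta_{\varepsilon_j}},\qquad
\sup_{y_1>0,\ \frac12\le y_2\le2}\frac{|R(y_1,y_2|x)-R(y_1,y_2|z)|}{y_1^\kappa\wedge1}\le C\|x-z\|^{\eta_R}.
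$$

**Assumption $(\mathcal K)$.** The kernel $K$ is a bounded probability density that vanishes outside the unit ball.

By the *standing assumptions* we mean these four conditions, together with $f>0$, $\beta\gamma<1/2$, and strict monotonicity of $F_1(\cdot|x_0)$ and $F_2(\cdot|x_0)$.

To describe the bias, set

$$
\eta_1:=\eta_{f_X}\wedge\eta_{A_1}\wedge\eta_{\gamma_1},\qquad\eta_2:=\eta_R\wedge\eta_{A_2}\wedge\eta_{\gamma_2},\qquad\eta_3:=\eta_{B_2}\wedge\eta_{\varepsilon_2},
$$

$$
\rho_1(t,h):=h^{\eta_1}+t^{-\gamma\beta_1},\qquad\rho(t,h):=\rho_1(t,h)+h^{\eta_2}+t^\tau+h^{\eta_3}t^{-\gamma_2\beta_2}.
$$

We require that, for some $\xi>0$,

$$
h\to0,\qquad k/n\to0,\qquad kh^d\to\infty,\qquad\sqrt{kh^d}\,(n/k)^\xi\rho(n/k,h)\to0.\tag{2}
$$

The limit involves the function $\sigma(w):=(1+w^{1/\beta})^{-1/\gamma}$ and the constants

$$
J:=\int_0^\infty R(\sigma(w),1)\,dw,\qquad\lambda:=\frac1J\int_0^\infty\dot R(\sigma(w))\,\sigma(w)\,dw,
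$$

where $\dot R$ is the almost everywhere defined derivative of $R(\cdot,1)$. Lemma 1 shows that both are well defined. With the convention $R(y,\infty)=R(\infty,y)=y$, let $W$ be a centred Gaussian process on $(0,\infty]^2\setminus\{(\infty,\infty)\}$ with

$$
\mathbb E\big[W(y_1,y_2)W(\bar y_1,\bar y_2)\big]=\|K\|_2^2\,f\,R(y_1\wedge\bar y_1,y_2\wedge\bar y_2).\tag{3}
$$

Integrals of $W$ are taken in the mean square sense. Define

$$
\Theta(W):=\frac1f\left\{\frac1J\int_0^\infty W(\sigma(w),1)\,dw+(\beta\gamma-\lambda)W(1,\infty)-(1-\lambda)W(\infty,1)\right\}.
$$

**Theorem 1.** *Under the standing assumptions and (2),*

$$
\sqrt{kh^d}\left(\frac{\bar\theta_{\beta,k/n}}{\theta_{\beta,k/n}}-1\right)\rightsquigarrow\Theta(W).
$$

This contains Theorem 1 of GGHQ. The substitution $w=u^{-\gamma}$ turns $\Theta(W)$ into their limit, with $J=-I_2$ and $\lambda=I_3/I_2$ in their notation. Their sequences satisfy $k=n^{\alpha+o(1)}$ and $h=n^{-\Delta+o(1)}$ with $0<\Delta d<\alpha<1$. For such sequences, (2) holds as soon as

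$$
\frac{\alpha-\Delta d}2<\min\Big\{\Delta(\eta_1\wedge\eta_R),\ (1-\alpha)\gamma\beta_1,\ \Delta(\eta_{A_2}\wedge\eta_{\gamma_2}),\ \Delta\eta_3+(1-\alpha)\gamma_2\beta_2,\ (1-\alpha)|\tau|\Big\}.
$$

Their first four lower bounds on $\Delta$, and their sixth, are these five inequalities with the third and fourth entries multiplied by $1-\beta\gamma\in(0,1)$. They therefore imply (2). We need neither their fifth bound nor the continuous differentiability of $R(\cdot,1)$.

## 3 The extreme case

Let $k_1$ be a second sequence such that, for some $\xi>0$,

$$
h\to0,\qquad k_1/n\to0,\qquad k_1h^d\to\infty,\qquad\sqrt{k_1h^d}\,(n/k_1)^\xi\rho_1(n/k_1,h)\to0.\tag{4}
$$

With $\ln_+:=\max(\ln,0)$, the local Hill (1975) estimator and the Weissman (1978) type estimator are

$$
\hat\gamma:=\frac1{k_1\hat f}\sum_{i=1}^nK_h(x_0-X_i)\ln_+\frac{Y_i^{(1)}}{\hat U_1(n/k_1)},\qquad
\hat\theta_{\beta,p}:=\Big(\frac k{np}\Big)^{\beta\hat\gamma}\bar\theta_{\beta,k/n}.
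$$

For $0<c<\infty$ put $W^{(c)}(y):=\sqrt c\,W(y/c,\infty)$. For $c\in\{0,\infty\}$ let $W^{(c)}$ be a copy of $W(\cdot,\infty)$ independent of $W$. The law of $W^{(c)}$ is the same for every $c$, and only its correlation with $W$ changes. Define

$$
\Gamma(W^{(c)}):=\frac{\beta\gamma}f\left\{\int_0^1W^{(c)}(y)\,\frac{dy}y-W^{(c)}(1)\right\}.
$$

**Theorem 2.** *Let the standing assumptions, (2) and (4) hold. Let $0<p\le k/n$, and suppose that $d_n:=\ln(k/(np))$ satisfies*

$$
\frac{d_n}{\sqrt{k_1h^d}}\to0,\qquad\sqrt{\frac k{k_1}}\;d_n\to r\in[0,\infty].
$$

*If $0<r<\infty$, suppose that $k/k_1\to c\in[0,\infty]$. If $r\in\{0,\infty\}$, assume nothing about $k/k_1$ and put $c:=1$. Then, with $1/0:=\infty$,*

$$
\min\left(\sqrt{kh^d},\frac{\sqrt{k_1h^d}}{d_n}\right)\left(\frac{\hat\theta_{\beta,p}}{\theta_{\beta,p}}-1\right)\rightsquigarrow\min(r,1)\,\Gamma(W^{(c)})+\min\Big(1,\frac1r\Big)\,\Theta(W).
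$$

Every subsequence has a further subsequence along which $k/k_1$ converges in $[0,\infty]$. Thus the theorem also describes all limit laws when $k/k_1$ oscillates.

GGHQ take $k_1=n^{\alpha_1+o(1)}$ with $\alpha_1\ge\alpha>\Delta d$. Their two additional lower bounds on $\Delta$ read

$$
\frac{\alpha_1-\Delta d}2<\min\{\Delta\eta_1,(1-\alpha_1)\gamma\beta_1\},
$$

so their hypotheses imply (4). Their conclusion is that of Theorem 2 with $c=1$ in all cases. It is therefore confirmed when $r\in\{0,\infty\}$ or $k/k_1\to1$. The next result shows that it cannot hold in general.

**Proposition 1.** *Under the standing assumptions, $\operatorname{Cov}(\Gamma(W^{(1)}),\Theta(W))>0$. Hence, if $0<r<\infty$ and $c\in\{0,\infty\}$, the limit in Theorem 2 has a strictly smaller variance than the same expression with $c=1$.*

This matters for extrapolation beyond the sample. If $p\le1/n$, then $d_n\to\infty$, and $r<\infty$ forces $c=0$. The cross term in the asymptotic variance given by GGHQ must then be deleted.

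For a concrete counterexample, fix $\gamma<1/(2\beta)$. Let $X$ be uniform on $[0,1]^d$ and independent of the risks, and let

$$
\mathbb P(Y^{(1)}>y_1,Y^{(2)}>y_2)=\big(1+y_1^{1/\gamma}+y_2^{1/\gamma}\big)^{-1}.
$$

Then $(\mathcal D)$ holds with $A_j=1$ and $\delta_j(y)=-\gamma/(1+y^{1/\gamma})$, and $(\mathcal H)$ is trivial. The function $R(y_1,y_2)=y_1y_2/(y_1+y_2)$ is smooth. We have $R_t-R=RR_t/t$ for $y_1,y_2\le t$, and $R_t-R=y_2^2/(y_1+y_2)$ for $y_2\le t<y_1$. So $(\mathcal S)$ holds with $\kappa=1$ and $\tau=-1$. Take $0<\alpha<1$ and

$$
k=\lfloor n^\alpha\rfloor,\qquad k_1=\lfloor n^\alpha\ln^2n\rfloor,\qquad p=1/n,\qquad h=n^{-\Delta},
$$

with $\Delta$ slightly below $\alpha/d$. All hypotheses of GGHQ hold, because each of their lower bounds on $\Delta$ is strictly below $\alpha/d$ when $\alpha_1=\alpha$. Here $r=\alpha$ and $c=0$, so their stated limit differs from the true one.

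## 4 Preliminary results

The standing assumptions are in force from now on, and $C$ denotes a constant that may change from line to line. Lowering $\kappa$ weakens $(\mathcal S)$ and $(\mathcal H)$, and lowering $\xi$ weakens (2) and (4). We may thus fix a common $\kappa\in(\beta\gamma,1]$ and a common $\xi>0$ such that

$$
\kappa(1-\xi)>\beta\gamma,\qquad(2+\xi)\beta\gamma<1-\xi,\qquad\xi<(\gamma\beta_1)\wedge|\tau|.\tag{5}
$$

Since $\sigma(w)\le1\wedge w^{-1/(\beta\gamma)}$, the function $\sigma^q$ is integrable for every $q>\beta\gamma$.

The first lemma collects what we need about $R$.

**Lemma 1.** *For $s_1,y_1>0$ and $s_2,y_2\ge1/2$,*

$$
|R(s_1,s_2)-R(y_1,y_2)|\le|s_1-y_1|+2y_1|s_2-y_2|.\tag{6}
$$

*Moreover $0<J<\infty$, and the function*

$$
M(a_1,a_2):=a_1^{-\beta\gamma}\int_0^\infty R(a_1\sigma(w),a_2)\,dw
$$

*is differentiable at $(1,1)$, with value $J$ and gradient $J\,(\lambda-\beta\gamma,\,1-\lambda)$.*

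Next we standardize the risks by decreasing transformations:

$$
V_t=(V_t^{(1)},V_t^{(2)}):=\Big(tA_1\,(Y^{(1)})^{-1/\gamma},\ t\bar F_2(Y^{(2)})\Big).
$$

Put $\tilde R_t(y_1,y_2|x):=t\,\mathbb P(V_t^{(1)}<y_1,V_t^{(2)}<y_2\,|\,X=x)$. The following estimate controls the tail approximation throughout the proof.

**Lemma 2.** *Fix $T\ge2$. For all large $t$ and all small $h\ge0$, uniformly in $\|x-x_0\|\le h$, $y_1\in(0,T]$ and $y_2\in[3/4,3/2]$,*

$$
|\tilde R_t(y_1,\infty|x)-y_1|\le Ct^\xi\rho_1(t,h)\,y_1^{1-\xi},\tag{7}
$$

$$
|\tilde R_t(\infty,y_2|x)-y_2|\le Ct^\xi\rho(t,h).\tag{8}
$$

*If in addition $t^\xi\rho(t,h)$ is small enough, then*

$$
|\tilde R_t(y_1,y_2|x)-R(y_1,y_2)|\le Ct^\xi\rho(t,h)\,y_1^{\kappa(1-\xi)}.\tag{9}
$$

Now let $m:=kh^d$, and let $V_{n,i}$ be the value of $V_{n/k}$ at the $i$th observation. For a function $\phi$ of $v=(v_1,v_2)$, write

$$
\mathbb P_n\phi:=\frac1{kf}\sum_{i=1}^nK_h(x_0-X_i)\phi(V_{n,i}),\qquad\mu_n\phi:=\mathbb E\,\mathbb P_n\phi,\qquad\mathbb G_n\phi:=\sqrt m\,(\mathbb P_n\phi-\mu_n\phi).
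$$

A prime marks the same objects built with $k_1$ in place of $k$. The variable $\mathbb G_n\phi$ is a sum of $n$ independent centred terms $Z_{n,i}$. Since $\sqrt m\,K_h/k\le\|K\|_\infty/\sqrt m$,

$$
\sum_{i=1}^n\mathbb E|Z_{n,i}|^q\le C\,m^{1-q/2}\,\mu_n|\phi|^q,\qquad q\in\{2,2+\xi\}.\tag{10}
$$

All our statistics come from four families of functions, each nonnegative and nondecreasing in its parameters:

$$
\begin{aligned}
e_a^{(j)}(v)&:=\mathbb 1\{v_j<a\},\qquad j=1,2,\\
\ell_a(v)&:=\ln_+(a/v_1)=\int_0^1\mathbb 1\{v_1<ay\}\,\frac{dy}y,\\
g_{a_1,a_2}(v)&:=(v_1^{-\gamma}-a_1^{-\gamma})_+^\beta\,\mathbb 1\{v_2<a_2\}=a_1^{-\beta\gamma}\int_0^\infty\mathbb 1\{v_1<a_1\sigma(w),\,v_2<a_2\}\,dw.
\end{aligned}\tag{11}
$$

For $e^{(1)},e^{(2)}$ and $\ell$, put $\Phi(a):=a$ and $a_0:=1$. For $g$, put $\Phi:=M$ and $a_0:=(1,1)$.

**Lemma 3.** *Assume (2), and let $(\phi_a)$ be one of these four families. Then $\mu_n\phi_{a_0}^{2+\xi}=O(1)$, so that $\mathbb G_n\phi_{a_0}=O_{\mathbb P}(1)$. For every random $\hat a=a_0+O_{\mathbb P}(m^{-1/2})$,*

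$$
\sqrt m\,\big(\mathbb P_n\phi_{\hat a}-\Phi(a_0)\big)=\mathbb G_n\phi_{a_0}+\nabla\Phi(a_0)\cdot\sqrt m\,(\hat a-a_0)+o_{\mathbb P}(1).
$$

*For $e^{(1)}$ and $\ell$, it is enough that (2) holds with $\rho_1$ in place of $\rho$.*

The linearization will produce the two functions

$$
\psi:=\frac{g_{1,1}}J+(\beta\gamma-\lambda)e_1^{(1)}-(1-\lambda)e_1^{(2)},\qquad\chi:=\beta\gamma\,\big(\ell_1-e_1^{(1)}\big).
$$

**Lemma 4.** *Under (2), $\mathbb G_n\psi\rightsquigarrow\Theta(W)$. Under (4), $\mathbb G_n'\chi\rightsquigarrow\Gamma(W^{(1)})$. If both conditions hold and $k/k_1\to c\in[0,\infty]$, then*

$$
(\mathbb G_n\psi,\mathbb G_n'\chi)\rightsquigarrow\big(\Theta(W),\Gamma(W^{(c)})\big).
$$

### 4.1 Proof of Lemma 1

As the limit of $R_t$, the function $R$ is nondecreasing in each argument, homogeneous of degree one, and at most $y_1\wedge y_2$. Hence $R(y_1,y_2)/y_j$ is nonincreasing in $y_j$. Multiplying either argument by $q\ge1$ therefore increases $R$ by at most $(q-1)R(y_1,y_2)\le(q-1)y_1$. Changing one argument at a time gives (6).

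Since $R_t(t,1)=1$, Assumption $(\mathcal S)$ yields $R(t,1)\to1$. As $R(y,1)/y$ is nonincreasing, $0<R(y,1)\le y$ for every $y>0$. Thus $0<J<\infty$.

By homogeneity,

$$
M(a_1,a_2)=a_1^{-\beta\gamma}a_2\,H(a_1/a_2),\qquad H(z):=\int_0^\infty R(z\sigma(w),1)\,dw.
$$

The function $R(\cdot,1)$ is Lipschitz and $\sigma$ is a diffeomorphism of $(0,\infty)$ onto $(0,1)$. So the integrand is differentiable at $z=1$ for almost every $w$, and its difference quotients are bounded by $\sigma(w)$. Dominated convergence gives $H'(1)=\lambda J$, and the gradient of $M$ follows. ∎

### 4.2 Proof of Lemma 2

Choose $\zeta>0$ with $2\zeta<\beta_j$ and $2\zeta\gamma_j\le\xi$ for $j=1,2$. For $y\ge1$ and $|s|\le\zeta/2$, we have $|y^s-1|\le|s|y^{|s|}\ln y\le C|s|y^\zeta$.

At $x_0$, the exponential in $(\mathcal D)$ is $O(y^{-\beta_j+\zeta})$. By $(\mathcal H)$, moving from $x_0$ to $x$ multiplies it by $y^s$ with $|s|\le Ch^{\eta_{\varepsilon_j}}$, and multiplies $y^{-1/\gamma_j}$ by $y^s$ with $|s|\le Ch^{\eta_{\gamma_j}}$. Hence

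$$
\frac{A_j(x)y^{-1/\gamma_j(x)}}{A_jy^{-1/\gamma_j}}=1+O\big(h^{\eta_{A_j}\wedge\eta_{\gamma_j}}y^\zeta\big),\qquad
\frac{\delta_j(y|x)}{\gamma_j(x)}=\frac{\delta_j(y)}{\gamma_j}+O\big(h^{\eta_{B_j}\wedge\eta_{\varepsilon_j}\wedge\eta_{\gamma_j}}y^{-\beta_j+2\zeta}\big).
$$

It follows that, for large $y$,

$$
\left|\frac{\bar F_1(y|x)}{A_1y^{-1/\gamma}}-1\right|\le Cy^{2\zeta}\big(h^{\eta_1}+y^{-\beta_1}\big),\qquad
\left|\frac{\bar F_2(y|x)}{\bar F_2(y)}-1\right|\le Cy^{2\zeta}\big(h^{\eta_2}+h^{\eta_3}y^{-\beta_2}\big).
$$

Taking $y=(tA_1/y_1)^\gamma$ in the first bound gives (7). Taking $y=U_2(t/y_2)$, which is of exact order $t^{\gamma_2}$, in the second gives (8).

For (9), put $s_1:=\tilde R_t(y_1,\infty|x)$ and $s_2:=\tilde R_t(\infty,y_2|x)$. The conditional margins are continuous, so $\tilde R_t(y_1,y_2|x)=R_t(s_1,s_2|x)$. When $t^\xi\rho(t,h)$ is small, (7) and (8) give $s_1\le Cy_1^{1-\xi}$ and $s_2\in[1/2,2]$. By $(\mathcal S)$, $(\mathcal H)$ and (6),

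$$
|R_t(s_1,s_2|x)-R(y_1,y_2)|\le C(t^\tau+h^{\eta_R})s_1^\kappa+|s_1-y_1|+2y_1|s_2-y_2|.
$$

Each of the three terms is at most $Ct^\xi\rho(t,h)y_1^{\kappa(1-\xi)}$. ∎

### 4.3 Proof of Lemma 3

*Means and moments.* Put

$$
\mu_n(y_1,y_2):=\mu_n\mathbb 1\{v_1<y_1,v_2<y_2\}=\int K(u)\,\frac{f_X(x_0-hu)}f\,\tilde R_{n/k}(y_1,y_2|x_0-hu)\,du.
$$

The density ratio is $1+O(h^{\eta_1})$, so (7)–(9) also hold for $\mu_n(y_1,y_2)$, with $t=n/k$. We integrate these bounds according to (11), which (5) permits. By (2), uniformly for parameters in $[3/4,3/2]$,

$$
\mu_n\phi_a=\Phi(a)+o(m^{-1/2}).\tag{12}
$$

In the same range, $\mu_n\phi_a^{2+\xi}\le C$. For the indicators this follows from (12). The functions $\ell_a$ and $g_a$ are bounded by $Cv_1^{-\beta\gamma}\mathbb 1\{v_1<2\}$, so for them it follows from $\mu_n(y,\infty)\le Cy^{1-\xi}$ and $(2+\xi)\beta\gamma<1-\xi$. Since $\phi_a^2\le\phi_a+\phi_a^{2+\xi}$, (10) shows that $\mathbb G_n\phi_{a_0}$ has bounded variance. For $e^{(1)}$ and $\ell$ we have used only (7), which involves only $\rho_1$.

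*A fixed shift.* Let

$$
L_n(s):=\sqrt m\;\mathbb P_n\big(\phi_{a_0+s/\sqrt m}-\phi_{a_0}\big).
$$

For fixed $s$, (12) gives $\mathbb EL_n(s)\to\nabla\Phi(a_0)\cdot s$. Put $a^\pm:=(1\pm\|s\|_\infty/\sqrt m)a_0$ and $D_n:=\phi_{a^+}-\phi_{a^-}$. By monotonicity, $|\phi_{a_0+s/\sqrt m}-\phi_{a_0}|\le D_n$, and $\mu_nD_n\to0$ by (12). Hence (10) gives, for every $N>0$,

$$
\operatorname{Var}L_n(s)\le C\mu_nD_n^2\le C\big(N\mu_nD_n+N^{-\xi}\mu_nD_n^{2+\xi}\big)\le o(1)+CN^{-\xi}.
$$

By Chebyshev's inequality, $L_n(s)\to\nabla\Phi(a_0)\cdot s$ in probability.

*A random shift.* Fix an interval or square $Q$, and divide it by a finite grid of mesh $\omega$. The function $L_n$ is nondecreasing in each coordinate, so on each cell it lies between its values at the lowest and the highest corner. Therefore

$$
\sup_{s\in Q}|L_n(s)-\nabla\Phi(a_0)\cdot s|\le\max_{s\in\text{grid}}|L_n(s)-\nabla\Phi(a_0)\cdot s|+C\omega=o_{\mathbb P}(1)+C\omega.
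$$

As $\omega$ and $Q$ are arbitrary, we may substitute the tight sequence $s=\sqrt m(\hat a-a_0)$. It remains to add $\sqrt m(\mathbb P_n\phi_{a_0}-\Phi(a_0))=\mathbb G_n\phi_{a_0}+o(1)$. ∎

### 4.4 Proof of Lemma 4

By (10) and Lemma 3, the sums of the absolute moments of order $2+\xi$ of the summands of $\mathbb G_n\psi$ and of $\mathbb G_n'\chi$ tend to zero. By Lyapunov's theorem and the Cramér–Wold device, it suffices to show that the variances and the covariance converge to those of the claimed limits.

Put

$$
W_n(y_1,y_2):=f\,\mathbb G_n\mathbb 1\{v_1<y_1,v_2<y_2\},\qquad W_n'(z):=f\,\mathbb G_n'\mathbb 1\{v_1<z\}.
$$

By (11), $\mathbb G_n\psi=\Theta(W_n)$ and $\mathbb G_n'\chi=\Gamma(W_n')$. For two points $y,\bar y$, with the minimum taken coordinatewise,

$$
\operatorname{Cov}(W_n(y),W_n(\bar y))=\int K^2(u)f_X(x_0-hu)\,\tilde R_{n/k}(y\wedge\bar y|x_0-hu)\,du-\frac{kh^d}nf^2\mu_n(y)\mu_n(\bar y).\tag{13}
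$$

Only points with second coordinate $1$ or $\infty$ occur. At such points, Lemma 2 shows that (13) converges to (3). The same calculation with $k_1$, which needs only (7), gives the convergence of the covariances of $W_n'$.

For the mixed covariances put $c_n:=k/k_1$. Since $V_{n/k_1}=c_nV_{n/k}$, we have the exact identity

$$
W_n'(z)=\sqrt{c_n}\;W_n(z/c_n,\infty).
$$

If $0<c<\infty$, then (13), Lemma 2 and the continuity of $R$ give

$$
\operatorname{Cov}(W_n(y),W_n'(z))\to\operatorname{Cov}(W(y),W^{(c)}(z)).
$$

If $c\in\{0,\infty\}$, use in (13) the bounds $\tilde R_{n/k}(y|x)\le C$ and $\tilde R_{n/k}(z/c_n,\infty|x)=\tilde R_{n/k_1}(z,\infty|x)/c_n\le C/c_n$. They give

$$
|\operatorname{Cov}(W_n(y),W_n'(z))|\le C\min\big(c_n^{1/2},c_n^{-1/2}\big)+Ch^d\frac{\sqrt{kk_1}}n\to0,
$$

which is again the required limit.

Finally, by (13) and (7), the standard deviations of $W_n(z,1)$ and $W_n'(z)$ are at most $Cz^{(1-\xi)/2}$ for $0<z\le1$. By (5),

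$$
\int_0^\infty\sigma(w)^{(1-\xi)/2}\,dw<\infty,\qquad\int_0^1z^{(1-\xi)/2}\,\frac{dz}z<\infty.
$$

By Fubini's theorem, the variances and the covariance of $\Theta(W_n)$ and $\Gamma(W_n')$ are integrals of the pointwise covariances above. The Cauchy–Schwarz inequality supplies an integrable bound, and dominated convergence completes the proof. ∎

## 5 Proof of the main results

### 5.1 Proof of Theorem 1

*The target.* Let $b_t:=tA_1U_1(t)^{-1/\gamma}$. Then $b_t\to1$ by $(\mathcal D)$, and $\tilde R_t(b_t,\infty|x_0)=1$. So (7) with $h=0$ gives $b_t=1+O(t^\xi\rho(t,0))$. From (1), (11), (9) and Lemma 1,

$$
\frac{\theta_{\beta,1/t}}{(A_1t)^{\beta\gamma}}=t\,\mathbb E\big[g_{b_t,1}(V_t)\,\big|\,X=x_0\big]=M(b_t,1)+O(t^\xi\rho(t,0))=J+O(t^\xi\rho(t,0)).
$$

By (5), $t^\xi\rho(t,0)$ decreases in $t$. Hence (2) yields

$$
\frac{\theta_{\beta,p}}{J(A_1/p)^{\beta\gamma}}=1+o(m^{-1/2})\qquad\text{uniformly in }0<p\le k/n.\tag{14}
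$$

*The thresholds.* The estimator $\hat f$ has bias $O(h^{\eta_1})$ and variance $O(1/(nh^d))=o(1/m)$. Thus

$$
\hat f/f=1+o_{\mathbb P}(m^{-1/2}).\tag{15}
$$

On the scale of $V_{n/k}$, the estimated thresholds are

$$
\hat a_1:=\frac nkA_1\hat U_1(n/k)^{-1/\gamma},\qquad\hat a_2:=\frac nk\bar F_2\big(\hat U_2(n/k)\big).
$$

When $\hat f>0$ and $0<a<n/k$, the definition of $\hat U_j$ says that

$$
\hat a_j\ge a\iff\mathbb P_ne_a^{(j)}\le\hat f/f.
$$

Fix $\omega>0$ and apply Lemma 3 at the two random points $a^\pm:=1+(-\mathbb G_ne_1^{(j)}\pm\omega)/\sqrt m$. Together with (15), this gives

$$
\sqrt m\,\big(\mathbb P_ne_{a^\pm}^{(j)}-\hat f/f\big)=\pm\omega+o_{\mathbb P}(1).
$$

So $a^-\le\hat a_j<a^+$ with probability tending to one. As $\omega$ is arbitrary,

$$
\sqrt m\,(\hat a_j-1)=-\mathbb G_ne_1^{(j)}+o_{\mathbb P}(1),\qquad j=1,2.\tag{16}
$$

*The estimator.* By definition,

$$
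\bar\theta_{\beta,k/n}=(A_1n/k)^{\beta\gamma}\,\frac f{\hat f}\;\mathbb P_ng_{\hat a_1,\hat a_2}.
$$

Apply Lemma 3 to $g$, with the gradient from Lemma 1, and insert (15) and (16). This gives

$$
\sqrt m\left(\frac{\bar\theta_{\beta,k/n}}{J(A_1n/k)^{\beta\gamma}}-1\right)=\mathbb G_n\psi+o_{\mathbb P}(1).\tag{17}
$$

The theorem follows from (17), (14) and Lemma 4. ∎

### 5.2 Proof of Theorem 2

The proofs of (15), and of (16) for $j=1$, use (2) only with $\rho_1$ in place of $\rho$. By (4), they remain valid with $k_1$ and $m'=k_1h^d$. Since $\hat\gamma=\gamma\,(f/\hat f)\,\mathbb P_n'\ell_{\hat a_1'}$, Lemma 3 gives

$$
\beta\sqrt{m'}\,(\hat\gamma-\gamma)=\mathbb G_n'\chi+o_{\mathbb P}(1).\tag{18}
$$

With probability tending to one, $\bar\theta_{\beta,k/n}>0$ and

$$
\ln\frac{\hat\theta_{\beta,p}}{\theta_{\beta,p}}=\beta d_n(\hat\gamma-\gamma)+\ln\frac{\bar\theta_{\beta,k/n}}{J(A_1n/k)^{\beta\gamma}}-\ln\frac{\theta_{\beta,p}}{J(A_1/p)^{\beta\gamma}}.
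$$

Put $\nu_n:=\min(\sqrt m,\sqrt{m'}/d_n)$ and $r_n:=\sqrt{k/k_1}\,d_n$. By (18), (17) and (14),

$$
\nu_n\ln\frac{\hat\theta_{\beta,p}}{\theta_{\beta,p}}=\min(r_n,1)\,\mathbb G_n'\chi+\min\Big(1,\frac1{r_n}\Big)\,\mathbb G_n\psi+o_{\mathbb P}(1).
$$

By Lemma 4, the right-hand side converges to the stated limit. If $r\in\{0,\infty\}$, one coefficient tends to zero and the two marginal convergences suffice. Otherwise we use the joint convergence. Since $\nu_n\to\infty$, the logarithm can be replaced by $\hat\theta_{\beta,p}/\theta_{\beta,p}-1$. ∎

### 5.3 Proof of Proposition 1

On $(0,1)$, consider the strictly decreasing functions

$$
\varphi_1(s):=\ln(1/s)-1,\qquad\varphi_2(s):=(s^{-\gamma}-1)^\beta=\int_0^\infty\mathbb 1\{s<\sigma(w)\}\,dw.
$$

By (3), $\Gamma(W^{(1)})$ is uncorrelated with $W(1,\infty)$. Using $R(y,1)=\int_0^y\dot R(s)\,ds$, we also obtain

$$
\operatorname{Cov}\big(\Gamma(W^{(1)}),W(y,1)\big)=\beta\gamma\|K\|_2^2\int_0^{y\wedge1}\varphi_1(s)\dot R(s)\,ds,\qquad0<y\le\infty.
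$$

Let $Z$ have the bounded density $\dot R/R(1,1)$ on $(0,1)$. Then $J=R(1,1)\,\mathbb E\varphi_2(Z)$, and

$$
\operatorname{Cov}\big(\Gamma(W^{(1)}),\Theta(W)\big)=\frac{\beta\gamma\|K\|_2^2}f\left\{\frac{\mathbb E[\varphi_1(Z)\varphi_2(Z)]}{\mathbb E\varphi_2(Z)}-(1-\lambda)R(1,1)\,\mathbb E\varphi_1(Z)\right\}.
$$

Two strictly decreasing functions of a nondegenerate random variable have positive covariance. So the first term in braces is strictly larger than $\mathbb E\varphi_1(Z)$. Since $R(y,1)/y$ is nonincreasing,

$$
R(1,1)\,\mathbb E\varphi_1(Z)=\int_0^1\frac{R(y,1)}y\,dy-R(1,1)\ge0.
$$

As $\lambda\ge0$ and $R(1,1)\le1$, the subtracted term is at most $\mathbb E\varphi_1(Z)$. The covariance is therefore positive.

For $c\in\{0,\infty\}$, the two summands in Theorem 2 have the same variances as for $c=1$ but are independent. Both coefficients are positive when $0<r<\infty$, which proves the second assertion. ∎
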